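# A SHORT PROOF OF THE EQUIVALENCE THEOREM FOR UNIFORM DONSKER CLASSES WITH UNIFORMLY SQUARE INTEGRABLE ENVELOPE

Claude

*Autonomous unpublished manuscript*

> Let $\mathscr P$ be a collection of probability measures and let $\mathscr F$ be a class of measurable functions whose envelope is square integrable uniformly over $\mathscr P$. Sheehy and Wellner proved that seven forms of the $\mathscr P$-uniform central limit theorem are then equivalent. Among them are asymptotic equicontinuity with total boundedness, convergence to the Kiefer process, and approximation by partial sums of independent Brownian bridges in probability or in $L_p$, $p<2$. We give a short proof of the whole theorem, under the same hypothesis and with no measurability condition on the class. The bridges are constructed once, on blocks of lengths $1,2,3,\dots$, and no rate of convergence is needed. A martingale that dominates the empirical modulus of continuity provides both the maximal inequality and the moment bounds. The proof also gives the endpoint $p=2$.

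*AMS subject classifications.* Primary 60F17, 60F05; secondary 60B12, 60G42.

*Key words and phrases.* Coupling, empirical process, Kiefer process, martingale, uniform Donsker class, uniform integrability, weak approximation.

## 0. Introduction.

For a fixed probability measure $P$, the central limit theorem for an empirical process is equivalent to an invariance principle: one sequence of independent Brownian bridges has partial sums that stay within $o_P(\sqrt n)$ of the empirical partial sums up to time $n$. This is due to Dudley and Philipp (1983) and Dudley (1984, 1985). Sheehy and Wellner [(1992), Theorem 2.1] showed that this equivalence, and several others, hold uniformly over a collection $\mathscr P$ when the envelope is $\mathscr P$-uniformly square integrable. Our purpose is to give a simpler proof of that theorem. We do not revisit their entropy conditions or their bootstrap applications.

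Parts of the theorem already have short proofs. Van der Vaart and Wellner (1996) treat the uniform equicontinuity criterion in their Section 2.8 and, for fixed $P$, convergence to the Kiefer process in their Section 2.12. The long part is the construction of the bridges, and for this we know of no proof in the same generality other than the original one. It starts from Yurinskii's bound on the Prohorov distance and uses the blocks of Philipp (1980) to build a coupling for each finite net and each accuracy $\varepsilon$. These couplings are spliced over $\varepsilon$, following Major (1976), and spliced again over the nets, following Dudley (1984). Convergence in $L_p$ then needs symmetrization and a scaling argument of Pisier. The Kiefer process needs Gaussian comparison theorems and inequalities of Borell, Sudakov and Fernique.

Two observations replace these steps.

1. *All nets can be coupled at once.* List their points as $f_1,f_2,\dots$. Couple the sum over the $k$th block, which has length $k$, with a Gaussian vector, using a quadratic cost that gives weight $2^{-j}$ to $f_j$. At each $f_j$ the block errors are orthogonal, so their total variance is $o(n)$ however slowly the normalized costs tend to zero. The construction involves no $\varepsilon$, and nothing has to be spliced.

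2. *One martingale controls the rest.* The Doob martingale of the measurable cover of the empirical modulus at time $n$ dominates the modulus at all earlier times, and its increments are bounded in terms of the envelope. This turns equicontinuity in probability into a maximal inequality in $L_2$. The Kiefer process inherits that inequality through the ordinary central limit theorem.

The ingredients have precedents. The closest is Mies and Steland (2023), who combine quadratic couplings of blocks with Doob's inequality and credit the blocking to Csörgő and Révész (1975). They obtain rates for a given sample size, in finite dimension, with more than two moments. Berthet and Mason (2006) use polynomially growing blocks for bounded classes under entropy conditions. They add the block errors by the triangle inequality, which calls for a rate. Weighting coordinates to obtain a Hilbert norm is a familiar device; see Kuelbs (1970). The martingale decomposition of a norm is due to Yurinskii (1974), and its use for moments to de Acosta (1981). What is offered here is the proof that results from combining these ideas as in 1 and 2.

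The outside results we use are the Lindeberg central limit theorem, Skorohod's representation theorem, the martingale inequalities of Doob and Burkholder, basic properties of measurable covers, and a transfer lemma stated in Section 3.

Section 1 gives the definitions, the theorem and its easy implications. Section 2 derives the remaining implications from a coupling theorem, which is proved in Section 3.

## 1. $\mathscr P$-uniform Donsker classes.

Let $\mathscr P$ be a collection of probability measures on an arbitrary measurable space $(A,\mathbb A)$. Let $\mathscr F$ be a nonempty, pointwise bounded class of measurable real functions on $A$, with measurable envelope $F$. We assume throughout that

$$\lim_{\lambda\to\infty}\ \sup_{P\in\mathscr P}P\big(F^2 1_{[F\ge\lambda]}\big)=0. \tag{1.1}$$

Thus there is a constant $\sigma\in(0,\infty)$ with $PF^2\le\sigma^2$ for all $P\in\mathscr P$. A family of real random variables, possibly defined on different spaces, is called *u.s.i.* if their squares are uniformly integrable. Every supremum over $P$ is taken over $\mathscr P$.

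Give $\Omega\equiv A^\infty\times[0,1]$ the measure $\Pr\equiv P^\infty\times\text{Lebesgue}$, and let $X_1,X_2,\dots$ be the coordinates of $A^\infty$. Dependence on $P$ is usually left out of the notation. For $f\in\mathscr F$ and $s\in I\equiv[0,1]$, put

$$S_m(f)\equiv\sum_{i=1}^m\big(f(X_i)-Pf\big),\qquad \mathbb X_n\equiv n^{-1/2}S_n,\qquad \mathbb Z_n(s,f)\equiv n^{-1/2}S_{[ns]}(f).$$

The Brownian bridge $G_P$ and the Kiefer process $\mathbb Z_P$ are the centered Gaussian processes on $\mathscr F$ and $I\times\mathscr F$ with covariances $\operatorname{Cov}_P(f,g)$ and $(s\wedge t)\operatorname{Cov}_P(f,g)$.

Let $\rho_P^2(f,g)\equiv\operatorname{Var}_P(f-g)$. For a real function $z$ on $\mathscr F$, write

$$\|z\|\equiv\sup_f|z(f)|,\qquad \|z\|_\delta\equiv\sup\{|z(f)-z(g)|:\rho_P(f,g)<\delta\}.$$

Using $<\delta$ rather than $\le\delta$ does not affect the definitions below. For functions on $I\times\mathscr F$ we use the same symbols, with the pseudometric $|s-t|\vee\rho_P(f,g)$. A process is *coherent* if its paths are bounded and uniformly continuous.

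We need the following facts about measurable covers [van der Vaart and Wellner (1996), Section 1.2]. Every map $\xi\ge0$ on a probability space has a measurable majorant $\xi^*$ that is a.s. no larger than any other measurable majorant. It satisfies $E^*\xi^p=E(\xi^*)^p$ for $p>0$ and $\Pr^*(\xi>\varepsilon)=\Pr(\xi^*>\varepsilon)$. The cover of a function of $X_1,\dots,X_n$ may be computed on $(A^n,\mathbb A^n,P^n)$. In particular,

$$[\![\xi]\!]\equiv(E^*\xi^2)^{1/2}$$

is monotone and subadditive in $\xi\ge0$.

For a map $\xi$ and a Borel random element $\eta$ with values in $l^\infty(\mathscr F)$, or in $l^\infty(I\times\mathscr F)$, let

$$d_{BL^*}(\xi,\eta)\equiv\sup_h|E^*h(\xi)-Eh(\eta)|,$$

where $h$ ranges over the 1-Lipschitz functions with $|h|\le1$. If $\xi$ and $\eta$ are defined on the same space, then $h(\xi)$ lies between $h(\eta)\pm(2\wedge\|\xi-\eta\|)^*$. Hence

$$d_{BL^*}(\xi,\eta)\le E^*\big(2\wedge\|\xi-\eta\|\big). \tag{1.2}$$

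The next four definitions are those of Sheehy and Wellner (1992).

**DEFINITION 1.1.** $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ means that the processes $G_P$ have versions such that, for all $\varepsilon>0$,

$$\lim_{\lambda\to\infty}\sup_P{\Pr}^*(\|G_P\|>\lambda)=0,\qquad \lim_{\delta\downarrow0}\sup_P{\Pr}^*(\|G_P\|_\delta>\varepsilon)=0. \tag{1.3}$$

$\mathscr F\in\mathrm{FPG}_u(\mathscr P)$ means the same with $\mathbb Z_P$ in place of $G_P$. After a change on a null set such versions are coherent, and we always take them so.

**DEFINITION 1.2.** $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$ means that $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ and $\sup_Pd_{BL^*}(\mathbb X_n,G_P)\to0$. Likewise, $\mathscr F\in\mathrm{FCLT}_u(\mathscr P)$ means that $\mathscr F\in\mathrm{FPG}_u(\mathscr P)$ and $\sup_Pd_{BL^*}(\mathbb Z_n,\mathbb Z_P)\to0$.

**DEFINITION 1.3.** $\mathscr F\in\mathrm{AEC}_u(\mathscr P,\rho_P)$ means that, for all $\varepsilon>0$,

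$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_P{\Pr}^*(\|\mathbb X_n\|_\delta>\varepsilon)=0.$$

The class is *totally bounded uniformly in $P$* if, for each $\delta>0$, the spaces $(\mathscr F,\rho_P)$ have finite $\delta$-nets whose sizes are bounded in $P$.

**DEFINITION 1.4.** Each of the following properties includes the requirement $\mathscr F\in\mathrm{PG}_u(\mathscr P)$.

(i) $\mathscr F\in\mathrm{WGA}_u(\mathscr P)$: for each $P$ there are coherent $G_P$ processes $\mathbb X^{(n)}$ on $\Omega$ such that $\sup_P\Pr^*(\|\mathbb X_n-\mathbb X^{(n)}\|>\varepsilon)\to0$ for all $\varepsilon>0$.

(ii) $\mathscr F\in\mathrm{WFGA}_u(\mathscr P)$: for each $P$ there are independent coherent $G_P$ processes $\mathbb Y_1,\mathbb Y_2,\dots$ on $\Omega$ such that, with

$$T_m\equiv\sum_{i=1}^m\mathbb Y_i,\qquad \Delta_n\equiv n^{-1/2}\max_{m\le n}\|S_m-T_m\|,$$

we have $\sup_P\Pr^*(\Delta_n>\varepsilon)\to0$ for all $\varepsilon>0$.

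(iii) $\mathscr F\in L_p\mathrm{FGA}_u(\mathscr P)$: as in (ii), but with $\sup_PE^*\Delta_n^p\to0$.

Apart from the added statement (E)′, the following is Theorem 2.1 of Sheehy and Wellner (1992).

**THEOREM 1.1.** *Under* (1.1), *each of these statements implies all the others.*

(A) $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$.

(B) $\mathscr F\in\mathrm{AEC}_u(\mathscr P,\rho_P)$ *and* $\mathscr F\in\mathrm{PG}_u(\mathscr P)$.

(B)′ $\mathscr F\in\mathrm{AEC}_u(\mathscr P,\rho_P)$ *and $\mathscr F$ is totally bounded uniformly in $P$.*

(C) $\mathscr F\in\mathrm{WGA}_u(\mathscr P)$.

(D) $\mathscr F\in\mathrm{WFGA}_u(\mathscr P)$.

(E) $\mathscr F\in L_p\mathrm{FGA}_u(\mathscr P)$ *for every* $p\in(0,2)$.

(E)′ $\mathscr F\in L_2\mathrm{FGA}_u(\mathscr P)$.

(F) $\mathscr F\in\mathrm{FCLT}_u(\mathscr P)$.

**PROOF.** We establish the two chains

$$\mathrm{(E)}'\Rightarrow\mathrm{(E)}\Rightarrow\mathrm{(D)}\Rightarrow\mathrm{(C)}\Rightarrow\mathrm{(A)}\Rightarrow\mathrm{(B)}\Rightarrow\mathrm{(B)}'\Rightarrow\mathrm{(E)}',\qquad \mathrm{(B)}'\Rightarrow\mathrm{(F)}\Rightarrow\mathrm{(A)}.$$

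*(B) implies (B)′.* We show that (1.3) gives uniform total boundedness; for one $P$, compare Dudley (1967). Choose $\lambda>0$ with $\Pr^*(\|G_P\|>\lambda)\le1/2$ for all $P$. The map $f\mapsto G_P(f)$ takes $\mathscr F$ into the ball of radius $\sigma$ in $L^2(\Pr)$ and preserves distances.

Fix $\varepsilon>0$. Pick $g_1,g_2,\dots\in\mathscr F$, for as long as possible, so that $G_P(g_k)$ is at distance more than $\varepsilon$ from the span of its predecessors. Given its predecessors, $G_P(g_k)$ is normal with variance more than $\varepsilon^2$. It therefore falls in $[-\lambda,\lambda]$ with conditional probability at most $q\equiv\Pr(|N(0,1)|\le\lambda/\varepsilon)<1$. If $k$ choices can be made, then $1/2\le q^k$.

Consequently the image of $\mathscr F$ lies within $\varepsilon$ of the ball of radius $\sigma$ in a subspace of dimension at most $d\equiv\log2/\log(1/q)$. That ball has an $\varepsilon$-net of at most $(1+2\sigma/\varepsilon)^d$ points. So $\mathscr F$ is covered by that many sets of diameter at most $4\varepsilon$, for every $P$.

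By this argument, each statement of the theorem makes $(\mathscr F,\rho_P)$ totally bounded; for (F), take $G_P=\mathbb Z_P(1,\cdot)$. The space $C_P$ of uniformly continuous functions on $(\mathscr F,\rho_P)$ is then a separable Banach space, and evaluations generate its Borel $\sigma$-field. Coherent $G_P$ processes are thus Borel random elements of $C_P$, all with the same law. The same holds for $\mathbb Z_P$ on $I\times\mathscr F$.

*From (E)′ to (A).* Jensen's inequality gives (E) from (E)′, and Markov's inequality gives (D) from (E). Taking $\mathbb X^{(n)}=n^{-1/2}T_n$ gives (C) from (D). By (1.2), (C) implies (A).

*(F) implies (A).* Apply the contraction $z\mapsto z(1,\cdot)$.

*(A) implies (B).* The function $z\mapsto1\wedge\|z\|_\delta$ is 2-Lipschitz. So, for $0<\varepsilon<1$,

$$\varepsilon\,{\Pr}^*(\|\mathbb X_n\|_\delta>\varepsilon)\le E^*(1\wedge\|\mathbb X_n\|_\delta)\le E(1\wedge\|G_P\|_\delta)+2d_{BL^*}(\mathbb X_n,G_P).$$

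Take the supremum over $P$, let $n\to\infty$, and then let $\delta\downarrow0$ using (1.3).

That (B)′ implies (E)′ and (F) is proved in Sections 2 and 3. □

Under (1.1) alone, the exponent 2 cannot be raised. Indeed, if $\mathscr P=\{P\}$, $\mathscr F=\{f\}$ and $Pf^2<\infty=P|f|^p$, then $\Delta_n\ge n^{-1/2}|f(X_1)-Pf-\mathbb Y_1(f)|$ has infinite $p$th moment.

## 2. Proofs for Section 1: Main steps.

We first strengthen asymptotic equicontinuity. Define

$$\omega(\delta)\equiv\limsup_{n\to\infty}\sup_P\ n^{-1/2}\Big[\!\!\Big[\max_{m\le n}\|S_m\|_\delta\Big]\!\!\Big].$$

**PROPOSITION 2.1.** *If* (1.1) *holds and $\mathscr F\in\mathrm{AEC}_u(\mathscr P,\rho_P)$, then $\omega(\delta)\to0$ as $\delta\downarrow0$.*

The proof uses a classical truncation argument, which will be needed again in Section 3; compare the proof of Theorem 23.1 in Billingsley (1968).

**LEMMA 2.1.** *Let $\mathscr D$ be a u.s.i. family. Then the variables*

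$$R=n^{-1/2}\max_{m\le n}|d_1+\dots+d_m|,$$

*where $n\ge1$ and $d_1,\dots,d_n\in\mathscr D$ are martingale differences, also form a u.s.i. family.*

**PROOF.** Let $\tau(\lambda)\equiv\sup_{d\in\mathscr D}Ed^21_{[|d|>\lambda]}$. Write $d_i=d_i'+d_i''$, where $d_i'$ and $d_i''$ are $d_i1_{[|d_i|\le\lambda]}$ and $d_i1_{[|d_i|>\lambda]}$, each minus its conditional mean given the past. Then $|d_i'|\le2\lambda$ and $E(d_i'')^2\le\tau(\lambda)$.

Let $R'$ and $R''$ be the corresponding normalized maxima. The inequalities of Burkholder and Doob give, with an absolute constant $C$,

$$E(R')^4\le Cn^{-2}E\Big(\sum_i(d_i')^2\Big)^2\le16C\lambda^4,\qquad E(R'')^2\le4\tau(\lambda).$$

Since $R\le2(R'\vee R'')$,

$$ER^21_{[R>2t]}\le4E(R')^21_{[R'>t]}+4E(R'')^2\le64C\lambda^4t^{-2}+16\tau(\lambda).$$

Let $t\to\infty$ and then $\lambda\to\infty$. □

**PROOF OF PROPOSITION 2.1.** Fix $n$, $P$ and $\delta$. Write $\|S_n\|_\delta=\phi(X_1,\dots,X_n)$, and let $\phi^*$ be the cover of $\phi$ on $A^n$. It is square integrable because $\phi(x)\le2\sum_i(F(x_i)+\sigma)$. Consider the martingale

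$$M_m\equiv\int\phi^*(X_1,\dots,X_m,y)\,dP^{n-m}(y),\qquad 0\le m\le n.$$

Integrating $S_n(f)-S_n(g)$ over its last $n-m$ arguments gives $S_m(f)-S_m(g)$. Hence $\|S_m\|_\delta\le M_m$ at every point of $\Omega$. By Doob's inequality,

$$n^{-1/2}\Big[\!\!\Big[\max_{m\le n}\|S_m\|_\delta\Big]\!\!\Big]\le2[\![W]\!],\qquad\text{where } W\equiv n^{-1/2}M_n=\|\mathbb X_n\|_\delta^*. \tag{a}$$

Next we bound the increments of $M$. Let $x^{i,a}$ be $x\in A^n$ with its $i$th coordinate replaced by $a$. For all $x$ and $a$,

$$\phi(x)\le\phi^*(x^{i,a})+2F(x_i)+2F(a).$$

For fixed $a$ the right side is measurable in $x$, so it also bounds $\phi^*(x)$ for almost every $x$. Applying Fubini's theorem, and then interchanging $x_i$ and $a$, we get

$$|\phi^*(x)-\phi^*(x^{i,a})|\le2F(x_i)+2F(a)\qquad\text{for }P^{n+1}\text{-almost every }(x,a).$$

Integration over $a,x_{i+1},\dots,x_n$ yields

$$|M_i-M_{i-1}|\le2F(X_i)+2\sigma\quad\text{a.s.} \tag{b}$$

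By (b), $\operatorname{Var}W\le16\sigma^2$. By (b), (1.1) and Lemma 2.1, the variables $W-EW$ are u.s.i. as $n$, $P$ and $\delta$ vary.

Asymptotic equicontinuity provides $n_0$ and $\delta_0$ such that $\Pr(W\le1)\ge1/2$ for all $P$, $n\ge n_0$ and $\delta\le\delta_0$. In this range Chebyshev's inequality gives $EW\le1+6\sigma$, so the variables $W$ themselves are u.s.i. Finally,

$$EW^2\le\varepsilon^2+\lambda^2\,{\Pr}^*(\|\mathbb X_n\|_\delta>\varepsilon)+EW^21_{[W>\lambda]}.$$

Take the supremum over $P$, and let $n\to\infty$, $\delta\downarrow0$, $\lambda\to\infty$ and $\varepsilon\downarrow0$, in that order. The result follows from (a). □

From now on assume (B)′. For each $P$, list a $1$-net of $(\mathscr F,\rho_P)$, then a $1/2$-net, then a $1/3$-net, and so on. This gives a sequence $f_1,f_2,\dots$ in $\mathscr F$, which depends on $P$, and integers $J(\delta)$, which do not, such that

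$$\min_{j\le J(\delta)}\rho_P(f,f_j)<\delta\qquad\text{for all }f\in\mathscr F,\ \delta>0. \tag{2.1}$$

Every real function $z$ on $\mathscr F$ therefore satisfies

$$\|z\|\le\|z\|_\delta+\sum_{j\le J(\delta)}|z(f_j)|. \tag{2.2}$$

**PROPOSITION 2.2.** *Under* (1.1) *and* (B)′, *there are coherent Kiefer processes $\mathbb Z_P$ such that*

$$\Big[\!\!\Big[\sup_{s\in I}\|\mathbb Z_P(s,\cdot)\|_\delta\Big]\!\!\Big]\le2\omega(\delta)\qquad\text{for all }P\text{ and }\delta>0, \tag{2.3}$$

*and*

$$\sup_P\,[\![\,\|\mathbb Z_P\|\,]\!]<\infty,\qquad\lim_{\eta\downarrow0}\sup_P\,[\![\,\|\mathbb Z_P\|_\eta\,]\!]=0. \tag{2.4}$$

*In particular, $\mathscr F\in\mathrm{FPG}_u(\mathscr P)$ and $\mathscr F\in\mathrm{PG}_u(\mathscr P)$.*

**PROOF.** First define $\mathbb Z_P$ on the countable set $(I\cap\mathbb Q)\times\{f_1,f_2,\dots\}$, and take all suprema over this set. Consider the seminorm

$$\nu_r(z)\equiv\max\{|z(f_i)-z(f_j)|:i,j\le r,\ \rho_P(f_i,f_j)<\delta\}.$$

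The process $\nu_r(\mathbb Z_P(s,\cdot))$ is a submartingale in $s$. Doob's inequality, the central limit theorem in $\mathbb R^r$ and Fatou's lemma give

$$E\sup_s\nu_r(\mathbb Z_P(s,\cdot))^2\le4E\nu_r(\mathbb Z_P(1,\cdot))^2\le4\liminf_{n\to\infty}E\nu_r(\mathbb X_n)^2\le4\omega(\delta)^2.$$

Letting $r\to\infty$ proves (2.3).

Each $\mathbb Z_P(\cdot,f_j)$ is distributed as a standard Brownian motion $B$ multiplied by a constant in $[0,\sigma]$. Hence (2.2) and (2.3) give

$$[\![\,\|\mathbb Z_P\|\,]\!]\le2\omega(\delta)+2\sigma J(\delta),$$

which is finite for small $\delta$ by Proposition 2.1.

Now let $|s-t|\vee\rho_P(f,g)<\eta\le\delta$, and choose $j\le J(\delta)$ with $\rho_P(f,f_j)<\delta$. Passing from $(s,f)$ to $(t,g)$ through $(s,f_j)$, $(t,f_j)$ and $(t,f)$ shows that

$$[\![\,\|\mathbb Z_P\|_\eta\,]\!]\le6\omega(\delta)+\sigma J(\delta)\Big[\!\!\Big[\sup_{|s-t|<\eta}|B(s)-B(t)|\Big]\!\!\Big].$$

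The last term tends to zero with $\eta$, by dominated convergence. Letting $\delta\downarrow0$ then proves (2.4).

Since $\|\mathbb Z_P\|_\eta$ is monotone in $\eta$, almost every path is bounded and uniformly continuous. Extend these paths by continuity to $I\times\mathscr F$, and replace the others by zero. The extension is centered Gaussian and has the Kiefer covariance, because that covariance is continuous. The suprema in (2.3) and (2.4) are unchanged by the extension, because the moduli are defined by strict inequalities. Finally, take $G_P=\mathbb Z_P(1,\cdot)$. □

With both moduli under control, we only need a coupling that works at each $f_j$ separately.

**THEOREM 2.1.** *Assume* (1.1) *and* (B)′, *and let $f_1,f_2,\dots$ be as in* (2.1). *For each $P$ there are independent coherent $G_P$ processes $\mathbb Y_1,\mathbb Y_2,\dots$ on $\Omega$ whose partial sums $T_m$ satisfy*

$$\lim_{n\to\infty}\sup_P\ n^{-1}E\max_{m\le n}|S_m(f_j)-T_m(f_j)|^2=0\qquad\text{for every }j. \tag{2.5}$$

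We prove this in Section 3, and use it now to finish Theorem 1.1.

**PROOF THAT (B)′ IMPLIES (E)′ AND (F).** Proposition 2.2 supplies both pregaussian properties. Take the $\mathbb Y_i$ of Theorem 2.1. By (2.2),

$$\|S_m-T_m\|\le\|S_m\|_\delta+\|T_m\|_\delta+\sum_{j\le J(\delta)}|S_m(f_j)-T_m(f_j)|.$$

The sequences $(n^{-1/2}T_m)_{m\le n}$ and $(\mathbb Z_P(m/n,\cdot))_{m\le n}$ have the same law. So the definition of $\omega$, (2.3) and (2.5) give

$$\limsup_{n\to\infty}\sup_P\,[\![\Delta_n]\!]\le\omega(\delta)+2\omega(\delta).$$

The left side does not depend on $\delta$, so it is zero by Proposition 2.1. This is (E)′.

Next put $\mathbb Z^{(n)}(s,f)\equiv n^{-1/2}T_{[ns]}(f)$, so that $\|\mathbb Z_n-\mathbb Z^{(n)}\|=\Delta_n$. The process $\mathbb Z^{(n)}$ has the same law as $(s,f)\mapsto\mathbb Z_P([ns]/n,f)$, which is within $\|\mathbb Z_P\|_{1/n}$ of $\mathbb Z_P$. Two applications of (1.2) give

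$$d_{BL^*}(\mathbb Z_n,\mathbb Z_P)\le[\![\Delta_n]\!]+[\![\,\|\mathbb Z_P\|_{1/n}\,]\!].$$

Both terms tend to zero uniformly in $P$, the second by (2.4). This is (F). □

## 3. Proofs for Section 2: Completion.

Only Theorem 2.1 is left. We begin with a single block. The next lemma is a uniform version of a familiar fact: weak convergence together with convergence of second moments gives convergence in quadratic transportation distance. See Bickel and Freedman [(1981), Section 8].

**LEMMA 3.1.** *Assume* (1.1), *and for each $P$ let $f_1,f_2,\dots$ be a sequence in $\mathscr F$. There are numbers $w_k\to0$, not depending on $P$, with the following property. For each $k$ and $P$ there is a pair $(U,V)$ of random elements of $\mathbb R^{\mathbb N}$, distributed as $(\mathbb X_k(f_j))_{j\ge1}$ and $(G_P(f_j))_{j\ge1}$ respectively, such that*

$$\sum_{j=1}^\infty2^{-j}E(U_j-V_j)^2\le w_k. \tag{3.1}$$

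**PROOF.** Let $w(k,P)\le4\sigma^2$ be the infimum of the left side of (3.1) over all pairs with these marginals. It is enough to prove that $\sup_Pw(k,P)\to0$, since we can then take $w_k\equiv\sup_Pw(k,P)+1/k$.

If this fails, there are $P_k\in\mathscr P$ for which $w(k,P_k)$ stays bounded away from zero along a subsequence. The covariances $\operatorname{Cov}_{P_k}(f_i,f_j)$, computed for the functions attached to $P_k$, are bounded by $\sigma^2$. Along a further subsequence they converge for all $i$ and $j$. Let $\Gamma$ be a centered Gaussian sequence with the limiting covariances.

Since $|f_j-P_kf_j|\le F+\sigma$, (1.1) gives Lindeberg's condition for each fixed finite linear combination of the coordinates. By Lindeberg's theorem and the Cramér–Wold device, the law of $(\mathbb X_k(f_j))_j$ under $P_k$ converges weakly on $\mathbb R^{\mathbb N}$ to that of $\Gamma$. So does the law of $(G_{P_k}(f_j))_j$.

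Interlace these two sequences of laws and apply Skorohod's representation theorem. This gives versions $U^k$, $V^k$ and $\Gamma$ on one space, with $U^k\to\Gamma$ and $V^k\to\Gamma$ a.s. For each $j$,

$$E(U_j^k)^2=E(V_j^k)^2\to E\Gamma_j^2,$$

so $U_j^k$ and $V_j^k$ also converge to $\Gamma_j$ in $L^2$. Thus $E(U_j^k-V_j^k)^2\to0$. These numbers are at most $4\sigma^2$, so dominated convergence in $j$ gives $w(k,P_k)\to0$ along the subsequence. This is a contradiction. □

To place the coupling on $\Omega$ we use the standard transfer lemma.

**LEMMA 3.2** [Kallenberg (2002), Theorem 6.10]. *Let $(\xi',\eta')$ be a random element of a product of two Polish spaces. Let $\xi$ have the law of $\xi'$, and let $\theta$ be uniform on $[0,1]$ and independent of $\xi$. Then there is a measurable function $g$ such that $(\xi,g(\xi,\theta))$ has the law of $(\xi',\eta')$.*

**PROOF OF THEOREM 2.1.** Let $t_k\equiv k(k+1)/2$ and $H_k\equiv\{t_{k-1}+1,\dots,t_k\}$, so that the block $H_k$ has $k$ elements. From the factor $[0,1]$ of $\Omega$, obtain independent uniform variables $\theta_k,\theta_k'$, $k\ge1$. Put

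$$U^k\equiv\Big(k^{-1/2}\sum_{i\in H_k}\big(f_j(X_i)-Pf_j\big)\Big)_{j\ge1}.$$

By Lemma 3.2 there is a function $V^k$ of $(U^k,\theta_k)$ such that $(U^k,V^k)$ has the joint law given by Lemma 3.1.

By Proposition 2.2, $G_P$ has a law on the Polish space $C_P$. The sum of $k$ independent copies of $G_P$, divided by $\sqrt k$ and evaluated at $f_1,f_2,\dots$, has the law of $V^k$. A second use of Lemma 3.2 therefore gives independent copies $\mathbb Y_i$, $i\in H_k$, of $G_P$, which are functions of $(V^k,\theta_k')$ and satisfy

$$k^{-1/2}\sum_{i\in H_k}\mathbb Y_i(f_j)=V_j^k\qquad\text{for all }j,\text{ a.s.}$$

Different blocks use disjoint sets of the independent variables $X_i,\theta_k,\theta_k'$. Hence all the $\mathbb Y_i$ are independent, and so are the pairs $(U^k,V^k)$. This completes the construction.

To verify (2.5), fix $j$ and write $D_m\equiv S_m(f_j)-T_m(f_j)$. Given $n$, define $K$ by $t_{K-1}<n\le t_K$; then $K^2\le4n$. With

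$$R_k\equiv k^{-1/2}\max_{m\in H_k}|D_m-D_{t_{k-1}}|,$$

we have

$$\max_{m\le n}|D_m|\le\max_{k\le K}|D_{t_k}|+\max_{k\le K}\sqrt k\,R_k. \tag{a}$$

The increments $D_{t_k}-D_{t_{k-1}}=\sqrt k\,(U_j^k-V_j^k)$ are independent and centered. Doob's inequality and (3.1) give

$$\sup_PE\max_{k\le K}D_{t_k}^2\le4\cdot2^j\sum_{k\le K}k\,w_k=o(K^2). \tag{b}$$

The variable $R_k$ is at most the sum of two normalized maxima of partial sums over $H_k$, one formed from the $f_j(X_i)-Pf_j$ and the other from the $\mathbb Y_i(f_j)$. Each has independent centered summands. The first summands are bounded in absolute value by $F(X_i)+\sigma$, and the second are normal with variance at most $\sigma^2$. By (1.1) and Lemma 2.1, applied to each maximum separately, the $R_k$ are u.s.i. as $k$ and $P$ vary. For any $\lambda>0$,

$$E\max_{k\le K}kR_k^2\le K\lambda^2+\sum_{k\le K}k\,ER_k^21_{[R_k>\lambda]}\le K\lambda^2+K^2\sup_{k,P}ER_k^21_{[R_k>\lambda]}.$$

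The choice $\lambda=K^{1/4}$ gives

$$\sup_PE\max_{k\le K}kR_k^2=o(K^2). \tag{c}$$

Since $K^2\le4n$, (a), (b) and (c) prove (2.5). This finishes the proofs of Theorems 2.1 and 1.1. □
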